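\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{epigraph}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Persuasion Resolves the (Diamond) Paradox in Large Markets with Dispersed Tastes and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential search is known to break down when firms privately choose both their prices and what visitors learn about their match values. We show that arbitrarily small differences among consumers and among firms reverse this conclusion. There is a continuum of firms whose marginal costs fill an interval starting at zero. Consumers' tastes for match quality have an atomless distribution, match values have no atom at the top, and everyone has the same search cost $c>0$. Equilibria exist, and as $c\to0$ some of them converge to the frictionless competitive outcome. \emph{All} of them do if costs range up to the highest valuation or, for continuous full-support match values, if tastes are sufficiently concentrated. When costs and match values have densities bounded above and away from zero, consumers' loss in these equilibria is of order $c^{1/3}$, the best order possible at prices that cover cost.
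\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D43; D82; D83
\newpage

\setlength{\epigraphwidth}{2.7in}
\epigraph{It takes all sorts to make a world.}{English proverb}

\section{Introduction}

Any search cost gives a seller some power over the buyer who has just walked in. \citet{diamond} showed that this power feeds on itself. The firm with the best offer in the market can worsen that offer a little without losing a customer, so offers unravel to the monopoly level and nobody shops around.

The standard escape is due to \citet{wolinsky}: a visit also tells the consumer how well the product suits her, and the chance of a good match makes search worthwhile. \citet{whitmeyer} observed that sellers control this information, and that the paradox returns once they are allowed to design it. A firm dilutes good news until it barely closes the sale, which leaves nothing to pay for the trip. He concluded that active search requires some further ingredient, such as the costless shoppers of \citet{stahl}. This raises a basic question. Can a market become competitive when every consumer pays to search, nothing is advertised, and all product information comes from the sellers?

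We show that it can. We take the large-market version of Whitmeyer's model and add two ordinary features. Consumers differ in how much they will pay for match quality, and firms differ in marginal cost. We require that tastes have an atomless distribution, that costs fill an interval $[0,\bar k]$, and that match values have no atom at the top. Both ranges may be as narrow as one likes. These features do not by themselves produce competition: if firms could not provide information, no price would fall below the lowest consumer's expected valuation, whatever the search cost.

With persuasion the outcome is the opposite. Our main result, Theorem \ref{main}, shows that equilibria exist and that a family of them becomes perfectly competitive as the search cost $c$ vanishes. Transaction prices tend to the lowest marginal cost, purchased matches tend to the best possible, and consumers get the whole first-best surplus. If costs range up to the highest valuation, this holds for \emph{every} equilibrium, mixed ones included. If costs and match values have densities bounded above and away from zero, each consumer's loss in these equilibria is of order $c^{1/3}$. Marginal-cost pricing with full disclosure would improve on this by at most a constant factor.

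The intuition is that the hold-up argument needs consumers to agree on which offer is best, and persuasion gives them something to disagree about. A low-cost firm wants volume, so it recommends its product freely and charges little. A high-cost firm recommends selectively and charges more. Each squeezes its least enthusiastic customers, but these are different people. At the discounter they are the consumers who care most about fit, and at the selective seller they are those who care least. Each firm thus leaves a rent to the consumers whom the other holds up, and these rents pay for search. The hard part is to show that the market cannot destroy the rents by splitting into segments, each of which buys at a single price.

Our second result, Theorem \ref{main2}, connects the two extremes when match values are continuous with full support. Let tastes be spread over an interval of length $\sigma$, and let $\sigma$ and $c$ vanish together. Limiting consumer surplus then satisfies an explicit condition in the ratio $c/\sigma$. It is zero when the ratio is large and first best when the ratio vanishes. It follows that, for any range of costs and any sufficiently small positive $\sigma$, all equilibria become competitive as $c\to0$. The effect depends on prices being hidden. If finitely many firms advertise prices above cost and every visit is costly, nobody visits a second firm (Proposition \ref{posted}).

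The closest papers are \citet{whitmeyer} and \citet{aw23,aw24}, which establish the informational Diamond paradox, and \citet{heli}, who obtain it under random search. We borrow their pooling deviation in Lemma \ref{slack} and Proposition \ref{posted}. Later work restores search by making it free, or nearly free, for some consumers. \citet{bk} introduce costless shoppers. \citet{hh} fix prices and let search costs range down to zero; they also show that the paradox survives in their model when search costs are bounded away from zero. \citet{boardlu} study sellers who disclose information about a common state and do not set prices. Here, by contrast, match values are independent, firms set prices, and all consumers have the same positive search cost.

Our two ingredients are old. The preferences are those of \citet{mussarosen}. \citet{reinganum} shows that dispersed production costs yield dispersed prices, although her consumers never search twice, and \citet{benabou} combines them with dispersed search costs. The threshold signals that appear in our second theorem are those of \citet{ar}.

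Finally, there are other routes to competition. In dynamic matching models whose friction is the risk of not trading later, buyers' private information earns them rents that push prices down \citep{lauermann}. With a fee per search and a homogeneous good, that force unravels \citep{stiglitz}. \citet{heinsalu} obtains competitive prices because privately informed firms signal quality through price. Our firms know nothing about a visitor's match value, so their prices carry no information about it.

\section{Model}

There is a unit mass of firms and a unit mass of consumers with unit demand. Match values $X$ are i.i.d.\ across consumer--firm pairs, with distribution $G$ on $[0,1]$ and mean $\mu$. Write $T(y)=\Pr(X\ge 1-y)$. Each consumer privately knows her taste $\theta$, which has distribution $\Phi$ and is independent of her match values. Buying at price $p$ gives her
\[
\theta X-p,
\]
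and her outside option is worth $0$. A firm's marginal cost $k$ has distribution $K$. We use the same letter for a distribution and its cdf.

\begin{assumption}\label{ass}
$\Phi$ is atomless, and its support has endpoints $0<a<b<\infty$. The support of $K$ is $[0,\bar k]$ for some $\bar k>0$. The point $1$ is in the support of $G$ and is not an atom.
\end{assumption}

We maintain this assumption except in Proposition \ref{bench}. We call the market \emph{regular} if, in addition, $G$ and $K$ have densities on $[0,1]$ and $[0,\bar k]$ that are bounded above and away from zero.

A firm chooses a price $p\in[k,\bar p]$, where $\bar p>\max\{b,\bar k\}$, and commits to a signal about $X$. As usual, we identify the signal with the distribution $F$ of the posterior mean $m$. This can be any element of $\mathcal M(G)$, the weakly compact set of mean-preserving contractions of $G$. Consumers search sequentially and at random, with recall. The first visit is free and each later visit costs $c>0$. A visitor sees the firm's price, its signal, and a realization. We call $(p,m)$ an \emph{offer}. Beliefs about unvisited firms are passive. An indifferent consumer stops searching, and buys if she is willing to.

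A \emph{strategy} for the firms is a distribution $\gamma$ over triples $(k,p,F)$ with marginal $K$ on costs. This covers mixed and asymmetric behavior. Let $H$ be the induced distribution of offers. Type $\theta$'s reservation value \citep{weitzman} is the unique solution $z(\theta)$ of
\begin{equation}\label{res}\tag{$\star$}
c=\int\big(\theta m-p-z(\theta)\big)^+\,dH .
\end{equation}
One proof uses an auxiliary market in which the outside option is worth $\theta x_0$, for some $x_0\in[0,1)$. We therefore carry this parameter through Lemma \ref{key}; the model proper has $x_0=0$. Call $\theta$ a \emph{searcher} if $z(\theta)>\theta x_0$, and define
\[
r(\theta)=\max\{z(\theta),\theta x_0\},\qquad u(\theta,p,m)=\theta m-p-r(\theta).
\]
The consumer accepts an offer exactly when her \emph{rent} $u$ is nonnegative, which happens with probability $A(\theta)=H\{u(\theta,\cdot)\ge0\}$. Her expected number of visits is $v(\theta)=1/A(\theta)$ if she is a searcher, and $v(\theta)=1$ otherwise. Her surplus is $r(\theta)+\int u^+dH$. A firm's profit is
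\[
(p-k)\iint \one\{u(\theta,p,m)\ge0\}\,v(\theta)\,d\Phi(\theta)\,dF(m).
\]
The strategy $\gamma$ is an \emph{equilibrium} if, for $\gamma$-almost every $(k,p,F)$, the policy $(p,F)$ maximizes this profit given $k$.

In a frictionless competitive market, type $\theta$ would buy a perfect match at price $0$ and obtain $\theta$. We measure the distance from that outcome by the \emph{loss}
\[
w(\theta)=\theta-r(\theta),\qquad L=\max_{\theta\in[a,b]}w(\theta).
\]
An offer is accepted exactly when $p+\theta(1-m)\le w(\theta)$.

\begin{lemma}\label{basic}
The following hold for every strategy $\gamma$.
\begin{enumerate}
\item The function $w$ is positive, concave, nondecreasing and $1$-Lipschitz, and $w(\theta)/\theta$ is nonincreasing. At most one type has $z(\theta)=\theta x_0$.
\item $\int u^+dH\le c$ and $vA\le1$, with equalities for searchers. Also $1\le v\le\bar v\coloneqq\max\{1,b/c\}$.
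\item $F([1-y,1])\le2T(2y)$ for all $F\in\mathcal M(G)$ and $y>0$. In particular, $m<1$ almost surely.
\item If $\gamma_j\to\gamma$ weakly, then $z_j\to z$ uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{res}, $\int_S(\theta m-p-z(\theta))\,dH\le c$ for every set $S$ of offers, with equality for the set on which the integrand is positive. Hence
\[
\theta-z(\theta)=\min_{S:\,H(S)>0}\Big\{\theta\,\E[1-m\mid S]+\E[p\mid S]+\frac{c}{H(S)}\Big\}.
\]
This is a minimum of affine functions with slopes in $[0,1]$ and intercepts of at least $c$. Thus $z(\theta)/\theta$ is strictly increasing. Part 1 follows, because $w(\theta)=\min\{\theta-z(\theta),\theta(1-x_0)\}$.

For a searcher, $c=\int u^+dH\le bA(\theta)$. The rest of part 2 follows from the definitions. For part 3, the mean of $1-X$ given $m\ge1-y$ is at most $y$. By Markov's inequality, $X\ge1-2y$ then has conditional probability at least $1/2$. For part 4, the right side of \eqref{res} is continuous in $H$, and strictly decreasing in $z$ where it is positive. So $z_j\to z$ pointwise, and these functions are all $1$-Lipschitz.
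\end{proof}

We begin with existence. Demand can be discontinuous, since a whole interval of types may be indifferent about one offer. The next lemma handles such ties by a limiting argument in the spirit of \citet{sz}.

\begin{lemma}\label{closure}
Fix $c$, and let $\gamma_j\to\gamma$ and $\epsilon_j\to0$. Suppose $\gamma_j$ is concentrated on policies that maximize $(p-k)\iint d_j(\theta,p,m)\,d\Phi\,dF$, where
\[
v_j\one\{u_j\ge0\}\le d_j\le v_j\one\{u_j\ge-\epsilon_j\}+\epsilon_j
\]
for some measurable $v_j:[a,b]\to[1,\bar v]$. Suppose also that $|\int d_j\,dH_j-1|\le\epsilon_j$ for the searchers under $\gamma_j$, and that $v_j=1$ for all other types. Then $\gamma$ is an equilibrium.
\end{lemma}

\begin{proof}
Let $\Gamma_j\to\Gamma$ be the induced distributions of $(k,p,m)$. Along a subsequence, $v_j\to v^*\ge1$ in the weak$^*$ topology of $L^\infty(\Phi)$, and the sales measures $S_j=d_j\cdot(\Phi\otimes\Gamma_j)$ converge weakly to some $S$. Since $(v_j\Phi)\otimes\Gamma_j\to(v^*\Phi)\otimes\Gamma$ and $u_j\to u$ uniformly,
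\[
S\le S^*\coloneqq\one\{u\ge0\}\,v^*\cdot(\Phi\otimes\Gamma).
\]
Let $\pi_j(k)$ be maximal profit against $d_j$, and let $\pi(k)$ be the supremum of profit against $v^*\one\{u\ge0\}$. After any fixed price cut, an offer with $u\ge0$ has $u_j\ge0$ for all large $j$. Hence $\liminf\pi_j(k)\ge\pi(k)$. By Fatou's lemma,
\[
\int\pi\,dK\le\lim_j\int(p-k)\,dS_j=\int(p-k)\,dS\le\int(p-k)\,dS^*\le\int\pi\,dK .
\]
So $\gamma$ is concentrated on best responses to $v^*\one\{u\ge0\}$, and $S=S^*$ on $\{p>k\}$.

A best response with $p=k$ makes no sales. Otherwise, since $m<1$, a positive mass of types would have $w(\theta)>k$, and full disclosure at a price slightly above $k$ would earn a positive profit. Therefore $S=S^*$.

On the open set of searchers under $\gamma$, the $\theta$-marginal of $S$ is $\Phi$ and that of $S^*$ is $v^*A\,\Phi$. So $v^*=1/A$ almost everywhere on this set. Where $z(\theta)<\theta x_0$, we eventually have $v_j(\theta)=1$, so $v^*=1$ almost everywhere. At most one type remains. Hence $v^*=v$ almost everywhere.
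\end{proof}

\begin{lemma}\label{exist}
An equilibrium exists for every $c>0$ and $x_0\in[0,1)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and let $\chi(u)=\min\{1,(1+u/\epsilon)^+\}$. Given $\gamma$, put $v^\epsilon=1/\int\chi(u)\,dH$ for searchers and $v^\epsilon=1$ for other types. Let $d=v^\epsilon\chi(u)$. By Lemma \ref{basic}, $v^\epsilon\in[1,\bar v]$, and when strategies converge, $v^\epsilon$ converges at every type except possibly one. Profit against $d$ is therefore jointly continuous in $(k,p,F,\gamma)$.

The set of strategies is compact and convex. Map $\gamma$ to the set of strategies that maximize average profit against the associated $d$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point \citep{glicksberg}. By measurable selection, the fixed point is concentrated on optimal policies. Now let $\epsilon\to0$, take a convergent subsequence of fixed points, and apply Lemma \ref{closure}.
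\end{proof}

The next lemma is the central step. In a regular market, a visit creates expected gains from trade of order $L\,T(L)K(L)$, while a searcher's expected rent per visit is $c$. The lemma says that firms cannot keep all but a vanishing share of those gains.

\begin{lemma}\label{key}
Fix $x_0$, and take a sequence of equilibria with search costs $c_n$ and losses $L_n\le\bar k$. If either $\inf_nL_n>0$ or the market is regular, then
\[
\inf_n\frac{c_n}{L_n\,T(L_n)\,K(L_n)}>0 .
\]
\end{lemma}

\begin{proof}
Call the ratio $\hat c_n$, and suppose that $\hat c_n\to0$ along a subsequence. We pass to further subsequences without comment.

\emph{Step 1: a change of units.} Let $\ell=1-m$ denote mismatch. In market $n$, measure $k,p,\ell,w$ and $u$ in units of $L_n$. Divide the probabilities of signal realizations by $T(L_n)$, divide the mass of firms by $K(L_n)$, and multiply $v$ by $T(L_n)K(L_n)$. This changes neither best responses nor total sales. For the rest of the proof, $w_n,u_n,v_n,A_n,H_n,K_n$ and maximal profit $\pi_n$ are in the new units. By Lemma \ref{basic},
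\[
u_n=w_n(\theta)-p-\theta\ell,\qquad \frac\theta b\le w_n(\theta)\le1,\qquad \int u_n^+\,dH_n\le\hat c_n,\qquad v_nA_n\le1 .
\]
Only offers $(p,\ell)$ in $B=[0,1]\times[0,1/a]$ are ever accepted.

Let $T_n(y)=T(L_ny)/T(L_n)$. Full disclosure gives mass $T_n(y)$ to $\{\ell\le y\}$, and no signal gives it more than $2T_n(2y)$. Under either hypothesis,
\begin{equation}\label{unif}
0<\inf_nT_n(y)\le\sup_nT_n(y)<\infty,\qquad \lim_{y\downarrow0}\sup_nT_n(y)=0,\qquad \inf_nK_n(J)>0
\end{equation}
for all $y>0$ and all nonempty open intervals $J\subset(0,1)$. Indeed, if $L_n\ge L_0>0$, then $T(L_0y)\le T_n(y)\le T(by)/T(L_0)$, and $L_nJ$ is a subinterval of $[0,\bar k]$ whose length is bounded below. In a regular market, $T(y)$ lies between constant multiples of $\min\{y,1\}$, and $K$ lies between constant multiples of Lebesgue measure on $[0,\bar k]$.

There is a constant $C$, independent of $n$, with three properties.
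\begin{itemize}
\item[(a)] Every signal gives mass at most $C$ to $\{\ell\le1/a\}$, and $H_n(B)\le C$. This follows from \eqref{unif} and $K_n([0,1])=1$.
\item[(b)] $v_n\ge1/C$. For searchers, $v_n=1/A_n\ge1/H_n(B)$. If some type is not a searcher, then $L_n\ge a(1-x_0)$, so her $v_n=T(L_n)K(L_n)$ is bounded below.
\item[(c)] $\int v_n\,d\Phi\le C$. To see this, put $h=a/(3b)$. A firm with $k<h$ can disclose fully, charge $2h$, and sell to every type when $\ell\le h/b$. Total profit is at most $1$, so $K_n((0,h))\,h\,T_n(h/b)\int v_n\,d\Phi\le1$.
\end{itemize}
We also need a lower bound on profit.
\begin{itemize}
\item[(d)] For each $k^*\in(0,1)$ there is $\pi^*>0$ such that $\pi_n(k)\ge\pi^*$ for all $n$ and all $k\le k^*$. To see this, put $h=(1-k^*)/3$. Full disclosure at price $k^*+h$ sells to all $\theta\ge b(1-h)$ when $\ell\le h/b$. These types have positive $\Phi$-mass, so (b) and \eqref{unif} give the bound.
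\end{itemize}
Each $w_n$ is $(1/a)$-Lipschitz, because it is nondecreasing, is at most $1$, and has $w_n(\theta)/\theta$ nonincreasing. We may thus assume that $w_n$ converges uniformly to a concave function $w\le1$. We may also assume that $v_n\Phi$ converges weakly to a finite measure $\nu\ge\Phi/C$. Let $u=w(\theta)-p-\theta\ell$.

\emph{Step 2: segments.} Call $e=(p,\ell)\in B$ a \emph{segment offer} if $u(\cdot,e)\le0$ on $[a,b]$ and its \emph{segment} $I(e)=\{\theta:u(\theta,e)=0\}$ has positive $\Phi$-mass. A segment is a nondegenerate closed interval on which the line $p+\theta\ell$ touches $w$ from above. The segments of distinct offers share at most one point.

If $I(e)$ lies to the left of $I(e')$, then $p<p'$. Indeed, $(p'+\theta\ell')-(p+\theta\ell)$ is nonnegative on $I(e)$, nonpositive on $I(e')$, and not identically zero. It is therefore strictly decreasing, and positive at $\theta=0$.

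\emph{Step 3: nearly all sales occur near segment offers.} Fix $\eta>0$, and let $E$ be the finite set of segment offers with $\Phi(I(e))\ge\eta$. Call an offer in $B$ \emph{$\epsilon$-stray} if its distance from every point of $E$ is at least $\epsilon$. We claim that, for each $\epsilon>0$,
\begin{equation}\label{stray}
\limsup_n\ (\text{total sales at $\epsilon$-stray offers})\le2C\sqrt\eta .
\end{equation}

There is $\delta>0$ such that, for large $n$, every $\epsilon$-stray offer has either $\Phi\{u_n\ge0\}<\eta$ or $\int u_n^+\,d\Phi\ge\delta$. If not, compactness gives an $\epsilon$-stray offer $e$ with $\Phi\{u(\cdot,e)\ge0\}\ge\eta$ and $\int u(\cdot,e)^+\,d\Phi=0$. Then the concave function $u(\cdot,e)$ vanishes on a set of mass at least $\eta$. Since $\Phi$ is atomless, it vanishes at three points and so is nowhere positive. But then $e\in E$, which is impossible.

Offers of the first kind have $H_n$-mass at most $C$. Those of the second kind have mass at most $\hat c_n/\delta$. Stray sales to types with $v_n\le\eta^{-1/2}$ are therefore at most $\eta^{-1/2}(C\eta+\hat c_n/\delta)$. By (c), the remaining types have $\Phi$-mass at most $C\sqrt\eta$, and each of them buys at most once. This proves \eqref{stray}.

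\emph{Step 4: there is always a more expensive segment.} We claim that for every $k^*\in(0,1)$ and $\xi\in(0,1)$ there are a cost $k\le k^*$ and a segment offer $e=(p,\ell)$, with $p>k^*$ and $\ell>0$, such that
\begin{equation}\label{nocut}
(1-\xi)(p'-k)\,\nu\{\theta:p'+\theta\ell<w(\theta)\}\le(p-k)\,\nu(I(e))\quad\text{for all }p'\in(k,p).
\end{equation}

Take $\pi^*$ from (d). By (a) and (c), no firm sells more than $C^2$. An optimizing firm with cost at most $k^*$ therefore has a margin of at least $\pi^*/C^2$. Let $J=(k^*-h,k^*)$, where $0<h<\min\{k^*,\pi^*/C^2\}$. Choose $\eta$ so that $3C\sqrt\eta\le\xi\pi^*\inf_nK_n(J)$.

By \eqref{stray}, there is a sequence $\epsilon_n\downarrow0$ such that total $\epsilon_n$-stray sales are at most $3C\sqrt\eta$ for large $n$. Hence some cost $k_n\in J$ has an optimal policy $(p_n,F_n)$ whose stray sales are at most $\xi\pi^*$. Its margin is at most $1$, so its other offers in $B$ earn at least $(1-\xi)\pi_n(k_n)>0$. The firm has one price, and the points of $E$ have distinct prices. For large $n$, these other offers are thus all within $\epsilon_n$ of a single $e=(p,\ell)\in E$, which we may take to be independent of $n$. Let $q_n$ be their mass under the firm's signal.

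We may assume that $k_n\to k$, $q_n\to q$ and $\pi_n(k_n)\to\pi\ge\pi^*$. We have $p_n\to p$, and $p>k^*$ by the choice of $J$. The types who accept these offers satisfy $u(\theta,e)\ge-o(1)$. The portmanteau theorem therefore gives
\[
(1-\xi)\pi\le(p-k)\,q\,\nu(I(e)).
\]
In particular $q>0$. Since $q_n\le2T_n(2\ell+2\epsilon_n)$, \eqref{unif} implies $\ell>0$. The firm could instead keep $F_n$ and charge $p'$. The portmanteau theorem for open sets then gives
\[
\pi\ge(p'-k)\,q\,\nu\{\theta:p'+\theta\ell<w(\theta)\}.
\]
Together, the two inequalities yield \eqref{nocut}.

\emph{Step 5: the segments cannot all fit.} Let $e_1$ be any offer produced by Step 4. Given $e_j=(p_j,\ell_j)$ with $p_j,\ell_j>0$, we have $p_j<1$ because $w\le1$. Apply Step 4 with $k^*=p_j$ and $\xi=2^{-j}$. This gives a cost $k\le p_j$ and an offer $e_{j+1}$ with $p_{j+1}>p_j$. Write $I_j=I(e_j)$ and $a_j=\min I_j$. By Step 2, $I_{j+1}$ lies to the right of $I_j$. So, for $\theta\in I_j$,
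\[
\frac{w(\theta)-k}{\theta}=\ell_j+\frac{p_j-k}{\theta}\ge\ell_j+\frac{p_j-k}{a_{j+1}}\ge\frac{w(a_{j+1})-k}{a_{j+1}}=\ell_{j+1}+\frac{p_{j+1}-k}{a_{j+1}} .
\]
It follows that $p'+\theta\ell_{j+1}<w(\theta)$ on all of $I_j$ whenever $p'-k<(a_j/a_{j+1})(p_{j+1}-k)$. Inequality \eqref{nocut} now gives
\[
a_{j+1}\,\nu(I_{j+1})\ge(1-2^{-j})\,a_j\,\nu(I_j).
\]
Hence $\nu(I_j)\ge(a/b)\,\nu(I_1)\prod_{i\ge1}(1-2^{-i})>0$ for every $j$. But no type lies in more than two segments, so $\sum_j\nu(I_j)\le2C$. This is a contradiction.
\end{proof}

In words, rents can vanish only if the market splits into segments that each buy one offer. Every such offer is too cheap for some active firms, which must then serve a more expensive segment. They could capture the cheaper segment with a modest price cut, so their own segment must bring them nearly as many visitors. There are not enough visitors to repeat this forever.

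Together, the lemmata give the main result.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, an equilibrium exists for every $c>0$. Moreover:
\begin{enumerate}
\item There is a family of equilibria, one for each $c$, along which $L\to0$ as $c\to0$. For small $c$, these remain equilibria when the first visit also costs $c$.
\item If $\bar k\ge b$, then $L\to0$ as $c\to0$ uniformly over all equilibria.
\item If the market is regular, there is $C>0$ such that, for small $c$, the equilibria in parts 1 and 2 satisfy
\[
C^{-1}c^{1/3}\le w(\theta)\le C\,c^{1/3}\qquad\text{for all }\theta\in[a,b].
\]
The lower bound holds for every strategy of the firms, including marginal-cost pricing with full disclosure.
\end{enumerate}
Whenever $L\to0$, each type's surplus tends to $\theta$, transaction prices tend to $0$, the expected match value of each purchase tends to $1$, and each type's expected number of visits tends to infinity.
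\end{theorem}

\begin{proof}
Existence is Lemma \ref{exist}. Let $x_0=\max\{0,1-\bar k/b\}$. Every equilibrium of this auxiliary market has $L\le b(1-x_0)\le\bar k$. By Lemma \ref{key}, no sequence of its equilibria can have $c_n\to0$ and $\inf L_n>0$. Thus $L\to0$ uniformly over its equilibria. If $\bar k\ge b$, then $x_0=0$, which proves part 2.

In general, once $L<a(1-x_0)$, every type has $z(\theta)>\theta x_0\ge0$. Setting $x_0=0$ then changes neither $r$ nor $v$, and every type is willing to pay for her first visit. This proves part 1.

In a regular market, Lemma \ref{key} bounds $L\,T(L)K(L)$ by a constant multiple of $c$. The same is then true of $L^3$, which gives the upper bound in part 3. For the lower bound, take any strategy. A type who is not a searcher has $w(\theta)\ge a$. For a searcher, Lemma \ref{basic} gives
\[
c=\int u^+dH\le w(\theta)\cdot2T\big(2w(\theta)/a\big)\,K\big(w(\theta)\big),
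\]
and the right side is at most a constant multiple of $w(\theta)^3$.

Finally, surplus lies between $\theta-L$ and $\theta$, accepted offers satisfy $p+\theta(1-m)\le L$, and $A(\theta)\le2T(2L/a)$. All types are searchers once $L<a$.
\end{proof}

\begin{remark}\label{finite}
The continuum approximates large finite markets. Fix $c$, and let $n$ firms draw private costs independently from $K$. In a symmetric equilibrium with random search order, let $d_n$ be $n$ times the probability that a given firm's offer is bought by type $\theta$. For a searcher, $d_n=\sum_{i<n}(1-A_n)^i$ when $u_n\ge0$, and $d_n\le n(1-A_n)^{n-1}$ otherwise. She buys with probability at least $1-(1-A_n)^n$, and $A_n\ge c/b$. For other types, $d_n=\one\{u_n\ge0\}$. By Lemma \ref{closure}, every limit of such equilibria as $n\to\infty$ is an equilibrium of our market.
\end{remark}

Competition here comes from the combination of our assumptions. Remove any one of four ingredients, and a version of the paradox returns. The first case below is essentially the result of \citet{whitmeyer}, and the third is that of \citet{diamond}.

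\begin{proposition}\label{bench}
The following hold for every $c>0$.
\begin{enumerate}
\item If all consumers have the same taste, every equilibrium has no active search and zero consumer surplus.
\item If all firms have cost $0$, there is an equilibrium with no information, monopoly pricing and no active search.
\item If signals must be uninformative, then in every equilibrium almost all prices are at least $a\mu$.
\item If $G$ has support $\{0,1\}$ and $K$ has no atom at $0$, then in every equilibrium almost all sales are at prices of at least $a$.
\end{enumerate}
\end{proposition}

\begin{proof}
For part 1, a firm that leaves a positive expected rent can pool all accepted realizations and raise its price without losing a sale. So $\int u^+dH=0<c$. The consumer is not a searcher, and her surplus is zero.

For part 2, let $y^*$ maximize $y\,\Phi([y,b])$, with maximum $R$. Let all firms reveal nothing and charge $\mu y^*$. Then $v\equiv1$ and profit is $\mu R$. Under any deviation, realization $m$ sells only to types with $\theta m\ge p$, and so earns at most $mR$. This has mean $\mu R$.

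For part 3, let $p_0$ be the lowest price in the support. By \eqref{res}, $z(\theta)\le\theta\mu-p_0-c$, so every type accepts the price $\min\{a\mu,p_0+c\}$. If $p_0<a\mu$, firms with prices near $p_0$ would gain by moving to that price.

For part 4, let $D(p,m)$ be the mass of visitors who accept $(p,m)$, and take $k>0$. Nobody accepts $m=0$. Since $r\ge0$, anyone who accepts $(p,m)$ also accepts $(p/m,1)$. Hence
\[
\int(p-k)D(p,m)\,dF\le\int_{m>0}m\Big(\frac pm-k\Big)D\Big(\frac pm,1\Big)\,dF\le\mu\sup_{y\ge k}\,(y-k)D(y,1).
\]
The last expression is the best profit under full disclosure. The first inequality is strict if the firm makes sales with $m<1$, so almost all sales have $m=1$. Let $p_0$ be the essential infimum of their prices. An offer that leaves a positive rent to a type in the support of $\Phi$ has $D>0$. These types therefore have $r(\theta)\le\max\{0,\theta-p_0-c\}$, and the argument for part 3 gives $p_0\ge a$.
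\end{proof}

\subsection{Nearly Identical Tastes}

With identical tastes consumers get nothing, and with slightly different tastes they can get nearly everything. We now describe the transition. In this subsection $G$ is atomless with support $[0,1]$. Tastes are $\theta=1+\sigma\zeta$, where $\sigma\in(0,1]$ and $\zeta$ has a fixed atomless distribution whose support has endpoints $0$ and $1$. We fix $\bar p>\max\{2,\bar k\}$.

Take a sequence of equilibria with $\sigma_n\to0$, $c_n\to0$ and $r_n(1)\to\rho\in[0,1]$. Every type's surplus then tends to $\rho$. There is also a sequence $\delta_n\to0$ with $|u_n(\theta,p,m)-(m-p-\rho)|\le\delta_n$ throughout. Let
\[
W(t)=\E(X-t)^+,\qquad M(t)=\E[X\mid X>t]\quad(t<1).
\]

\begin{lemma}\label{threshold}
Fix $k$ and put $t=\rho+k$. Let $(p_n,F_n)$ be optimal for cost $k$ in market $n$, and let $Q_n$ be the share of its visitors who buy. Its profit per visitor is at least $W(t)-\delta_n$. If $t\ge1$, the probability of a realization that some type accepts tends to $0$. If $t<1$, then $p_n\to M(t)-\rho$ and $Q_n\to1-G(t)$, and every limit point of $F_n$ puts mass $1-G(t)$ on $M(t)$ and the rest on $[0,t]$.
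\end{lemma}

\begin{proof}
If $t\ge1$, then $W(t)=0$ and acceptance requires $m\ge1-\delta_n$, so Lemma \ref{basic} applies. Suppose $t<1$. The firm can reveal whether $X>t$ and charge $M(t)-\rho-\delta_n$, which earns at least $W(t)-\delta_n$ per visitor. (If this price is below $k$, the bound is negative.) Any limit point $(p,F,Q)$ therefore satisfies
\[
0<W(t)\le(p-k)Q\le(p-k)F([p+\rho,1])\le\int_{[p+\rho,1]}(m-t)\,dF\le W(t).
\]
The last integral equals $\E[(X-t)\one\{m\ge p+\rho\}]$. Equality in the last step thus means that $m\ge p+\rho$ exactly when $X>t$, almost surely. Equality in the step before means that $m=p+\rho$ on this event. The claims follow.
\end{proof}

To a first approximation, then, firms extract everything. Search is financed by rents of order $\sigma_n$, which we can compute from the two extreme types. Define
\[
\Delta_n(p,m)=\frac1{\sigma_n}\min\{u_n(1,p,m),\,u_n(1+\sigma_n,p,m)\}.
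\]

\begin{lemma}\label{slack}
In Lemma \ref{threshold}, let $t<1$ and $t<\tau<M(t)$. Then
\[
F_n\{m>\tau:\Delta_n(p_n,m)<-\eta\}\to0\qquad\text{for every }\eta>0.
\]
Moreover, if $\rho>0$ and $n$ is large, every optimal policy of every firm has $\Delta_n\le0$ almost surely.
\end{lemma}

\begin{proof}
Let $V_n$ be the total mass of visits. Total sales are at most $1$. By Lemma \ref{threshold} and Fatou's lemma, the average share of visitors who buy has a positive lower limit, since $\rho<1$. So $V_n$ is bounded.

For large $n$, everyone rejects realizations $m\le\tau$. Also $F_n((\tau,1])$ and $Q_n$ have the same limit. The share of visitors who receive a realization above $\tau$ and reject it therefore vanishes. Since $v_n\ge1$ and $V_n$ is bounded, the same is true when types are weighted by their population shares. Now $u_n$ is $1$-Lipschitz in $\theta$. An offer with $\Delta_n<-\eta$ is thus rejected by all types with $\zeta\le\eta$ or by all types with $\zeta\ge1-\eta$. Both groups have a fixed positive mass, which proves the first claim.

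Next, let $\rho>0$. A firm that sells to almost every visitor earns at most $\mu-t+\delta_n$ per visitor. Since
\[
W(t)-(\mu-t)=\E(t-X)^+\ge\E(\rho-X)^+>0,
\]
no optimal policy does so once $n$ is large, whatever the cost. Suppose that an optimal policy nevertheless has $\Delta_n>0$ with positive probability. Because $u_n$ is concave in $\theta$, all types strictly accept those realizations. Then $p>k$, since otherwise a small price increase would be profitable. The firm can pool those realizations with a small fraction of all the others while keeping $\Delta_n>0$ at the pooled mean. This strictly raises its sales, a contradiction.
\end{proof}

For $\rho<1$, let $\omega_\rho$ be the measure $(1-G(\rho+k))\,dK(k)$ on $[0,1-\rho)$. It weights firms by their limiting sales per visitor. Let $\bar M(\rho)$ be the $\omega_\rho$-weighted average of $M(\rho+k)$, and define
\[
\Lambda(\rho)=\frac12\int\big|M(\rho+k)-\bar M(\rho)\big|\,d\omega_\rho(k),\qquad\Lambda(1)=0 .
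\]
This measures how much the meaning of a recommendation varies across firms. It is positive on $[0,1)$, because $M$ is strictly increasing and $K$ has support $[0,\bar k]$.

\begin{theorem}\label{main2}
Let Assumption \ref{ass} hold, let $G$ be atomless with support $[0,1]$, and let $\theta=1+\sigma_n\zeta$ as above. Suppose $\sigma_n\to0$, $c_n\to0$ and $c_n/\sigma_n\to\kappa\in[0,\infty]$. Then, along any sequence of equilibria, every limit point $\rho$ of consumer surplus satisfies
\[
\Lambda(\rho)\le\kappa,\qquad\text{with equality if }\rho>0 .
\]
In particular, $\rho=1$ if $\kappa=0$, and $\rho=0$ if $\kappa>\sup\Lambda$. If $\Lambda$ is strictly decreasing, the limit is unique.
\end{theorem}

\begin{proof}
Let $s_n=(r_n(1+\sigma_n)-r_n(1))/\sigma_n\in[0,1]$, and pass to a subsequence with $r_n(1)\to\rho$ and $s_n\to s$. The rents of the two extreme types differ by $\sigma_n(m-s_n)$. Hence
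\[
\frac{u_n(1,p,m)}{\sigma_n}=\Delta_n+(s_n-m)^+,\qquad\frac{u_n(1+\sigma_n,p,m)}{\sigma_n}=\Delta_n+(m-s_n)^+ .
\]
Define
\[
\Lambda_0(s)=\int\big(s-M(\rho+k)\big)^+d\omega_\rho,\qquad\Lambda_1(s)=\int\big(M(\rho+k)-s\big)^+d\omega_\rho,
\]
with both equal to zero if $\rho=1$.

Lemmata \ref{threshold} and \ref{slack} hold for every sequence of optimal policies of a given cost, and hence for mixtures of them. Each type's expected rent per visit is at most $c_n$. Taking positive parts in the two identities and applying Fatou's lemma across costs, we obtain $\Lambda_0(s)\le\kappa$ and $\Lambda_1(s)\le\kappa$. For $\rho<1$, the function $\Lambda_0$ is nondecreasing, $\Lambda_1$ is nonincreasing, and they agree only at $s=\bar M(\rho)$, where both equal $\Lambda(\rho)$. Thus $\Lambda(\rho)\le\kappa$.

If $\rho>0$, both extreme types are eventually searchers, so their expected rents equal $c_n$. Also $\Delta_n\le0$ almost surely, so their rents divided by $\sigma_n$ are at most $1$. Dominated convergence now gives $\Lambda_0(s)=\Lambda_1(s)=\kappa$. Hence $\Lambda(\rho)=\kappa$.
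\end{proof}

\begin{corollary}\label{narrow}
Fix $G$, $K$ and the distribution of $\zeta$ as in Theorem \ref{main2}. There is $\bar\sigma>0$ such that, for each $\sigma\in(0,\bar\sigma)$, we have $L\to0$ as $c\to0$ uniformly over all equilibria.
\end{corollary}

\begin{proof}
For all sufficiently small $\sigma$, every equilibrium with $c\le\sigma^2$ has $L\le\bar k$. Otherwise there would be a sequence with $\kappa=0$ and $\rho\le1-\bar k$, contrary to Theorem \ref{main2}. Now fix such a $\sigma$ and apply Lemma \ref{key}.
\end{proof}

The corollary allows $\bar k$ to be arbitrarily small. So there are markets in which every taste is almost $1$ and every cost is almost $0$, as in \citet{whitmeyer}, and yet every equilibrium is nearly competitive when search is cheap enough.

\begin{example}
Let $G$ and $K$ be uniform on $[0,1]$. In the limit, a firm with $k<1-\rho$ recommends its product when $X>\rho+k$ and charges $(1-\rho+k)/2$. More expensive firms thus give more selective advice. Substituting $y=1-\rho-k$, whose weighted average is $\bar y=2(1-\rho)/3$, we find
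\[
\Lambda(\rho)=\frac12\int_0^{\bar y}(\bar y-y)\,y\,dy=\frac{2(1-\rho)^3}{81}.
\]
Limiting consumer surplus is therefore
\[
\rho=\max\Big\{0,\ 1-\big(81\kappa/2\big)^{1/3}\Big\}.
\]
With identical tastes, marginal-cost pricing and full disclosure, a positive reservation value would solve $(1-\rho)^3/6=c$. Consumers therefore have the reservation value they would have in that market if the search cost were multiplied by $27/(4\sigma)$.
\end{example}

\subsection{Advertised Prices}

One might expect advertised prices to strengthen competition further. Instead they remove the source of rents. A consumer who sees prices first visits only firms whose best realization she would strictly accept. Each firm's visitors then agree again, and the pooling argument of \citet{whitmeyer} and \citet{aw24} applies.

Suppose that finitely many firms draw private costs independently from $K$ and post their prices, while signals remain hidden. Every visit, including the first, costs $c$. Consumers infer each firm's signal from its price, hold passive beliefs about the other firms, and follow the rule of \citet{weitzman}. That is, they visit firms in decreasing order of reservation value and stop once their best option is at least as high as every remaining reservation value.

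\begin{proposition}\label{posted}
In any equilibrium of this game in which prices are almost surely strictly above cost, almost no consumer visits more than one firm. For almost every $\theta$, surplus is at most $\max\{0,\theta\mu-c\}$.
\end{proposition}

\begin{proof}
Fix a firm and an on-path price $p$ at which it is visited. Let $\bar m$ be the top of the support of its posterior means, conditional on $p$. Type $\theta$'s reservation value for this firm is at most $\theta\bar m-p-c$. When she visits, this value is at least as high as her best option so far and her remaining reservation values. So every visitor buys when $m>\bar m-c/b$.

Who visits depends neither on the firm's cost nor on its signal. Since margins are positive, all costs that post $p$ maximize the same sales function. Some of them generate $m>\bar m-c/b$ with positive probability. If such a firm lost a positive mass of visitors, it could raise its sales by pooling a small fraction of its other realizations with these. Hence every optimal signal sells to almost every visitor. A consumer who makes a visit thus buys at once, whatever she learns, and obtains $\theta\mu-p-c$ on average.
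\end{proof}

This bound holds for any number of firms. In the hidden-price equilibria of part 1 of Theorem \ref{main}, with the first visit also costly, type $\theta$ obtains at least $\theta-L$. That exceeds $\theta\mu$ for every type when $c$ is small.

\section{Discussion}

\citet{whitmeyer} showed that Wolinsky's resolution of the Diamond paradox depends on who controls information. Our results show that seller control need not be fatal. It eliminates the rent from an unexpectedly good match. With dispersed tastes and costs, however, it creates another rent, which comes from finding a firm whose combination of price and advice suits one's own priorities. In a large market this second rent is enough to sustain search and, as the search cost vanishes, to deliver the competitive outcome.

The two rents differ in size. When tastes are nearly identical, the second is proportional to their spread, so the search cost must be small relative to that spread. The paradox therefore remains a good approximation when consumers are very similar and search is not especially cheap. Theorem \ref{main2} says where the approximation stops working.

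Some questions remain open. We have not shown that equilibrium is unique at a given search cost. When costs are narrowly spread and tastes widely spread, we have shown only that some equilibria become competitive. The same is true when the first visit is costly, since then there is also an equilibrium in which nobody shops. Finally, Remark \ref{finite} lets the number of firms grow before the search cost falls. With a fixed number of firms and a vanishing search cost, consumers may run out of firms to visit, and that limit calls for a different analysis.

\end{document}
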